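# The Optimal Error of Hierarchical Data Release in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical data release, such as a census, publishes a count for every node of a tree, and these counts must be consistent and non-negative. The usual method adds Laplace or Gaussian noise and projects the result onto the constraints. This paper determines the best accuracy that any method can reach. For hierarchies with $n$ leaves and depth $h\le n$, the optimal worst-case expected maximum error is

$$\Theta\!\left(\frac{\log n\,\log 2h}{\epsilon}\right)\qquad\text{and}\qquad\Theta\!\left(\frac{\sqrt{\log n}\,\log 2h}{\sqrt\rho}\right)$$

under $\epsilon$-differential privacy and $\rho$-zero-concentrated differential privacy, respectively. The upper bounds hold on every such tree, with consistent non-negative integer outputs. The lower bounds apply to all mechanisms, and hold in particular on every complete tree. On the binary tree, the optimal error under pure privacy is thus $\Theta(\log n\log\log n/\epsilon)$, whereas every post-processing of the Laplace mechanism has error $\Omega(\log^2 n/\epsilon)$.

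## 1 Introduction

Statistical agencies report the same population at several resolutions: a nation, its states, their counties, and so on. Users expect the figures to be non-negative and to add up. Noise added for privacy breaks both properties, so systems such as the TopDown algorithm of the US Census Bureau [2] restore them by post-processing.

Zhu, Van Hentenryck, and Fioretto [26] studied the effect of this step. They showed that projecting onto linear equations introduces no bias, and they bounded the bias caused by non-negativity. Their analysis fixes both the noise and the projection, which leaves two larger questions. How accurate can a feasible release be for all regions at once? And if the usual method falls short, is the projection or the noise responsible?

This paper answers both questions up to constant factors. The table shows the bounds for fixed privacy parameters.

| Setting | Earlier lower bound | Earlier upper bound | This paper |
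|---|---|---|---|
| Binary tree, pure | $\log n$ | $\log^2 n$ | $\Theta(\log n\log\log n)$ |
| Binary tree, concentrated | $\sqrt{\log n}$ | $\log n$ | $\Theta(\sqrt{\log n}\,\log\log n)$ |
| Worst tree of depth $h$, pure | $\log n+\log^2h$ | $\min\{h,\log n\}\log n$ | $\Theta(\log n\log 2h)$ |

The last formula contains the known rates for histograms ($h=1$) and continual counting ($h=n$) as its endpoints.

The proof has three parts.

1. Top-down projection at most doubles the maximum error, at any depth. The loss in the usual method comes from the noise, and no post-processing can undo it.
2. A noise distribution with much lighter tails attains the stated rates. It applies beyond trees, to any workload in which each record affects few counts.
3. The remaining factor $\log 2h$ is necessary. If many nodes on one level of a subtree are tied for the largest error, then adding records below one of them reveals their location. To avoid such ties at all $\log h$ scales, the largest error must increase about $\log h$ times.

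The results are asymptotic. The constants are large, and no improvement at the scale of an actual census is claimed.

## 2 Related Work

Hay et al. [20] introduced least-squares post-processing for hierarchies. Cohen et al. [11] analyzed a linear model of TopDown, and Boninsegna and Silvestri [6] bounded the maximum error of a top-down algorithm with Gaussian noise. Abowd et al. [1] showed that non-negativity increases the per-query error already at depth one.

Ghazi et al. [16] proved that the optimal root mean squared error of a single node is $\Theta(h/\epsilon)$ on binary trees. Lebeda and Wu [22] recently showed that all nodes can be compared with one given threshold with error $O(\log n/\epsilon)$. The lower bound below shows that releasing the counts is strictly harder than both tasks.

Node counts are interval sums, so the binary tree mechanism [10, 14] gives error $O(\log^2n/\epsilon)$ on any tree. Bairaktari, Dahl, and Larsen [3] and Harrison and Leeman [19] proved this optimal for prefix sums. The endpoint $h=n$ of the pure lower bound is therefore theirs, and Lemma 7 is a variant of their arguments in a form that can be iterated. Their bounds do not transfer to balanced trees, where the error turns out to be smaller.

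Several tools come from earlier work. Noise that avoids the union bound was developed in [12, 15, 17, 25]. Those results treat either approximate privacy or an error that grows with the total number of queries. Heavy paths were combined with the binary tree mechanism in [4], and Lipschitz extensions of output densities appear in [8]. The lower bound refines the packing method [18]. It takes randomized decoding from [16] and averaging over inputs from [5, 19].

## 3 Preliminaries: Differential Privacy

A data set is a vector $x\in\mathbb N^n$. Two data sets are neighbors if $\|x-x'\|_1=1$. Throughout, $0<\epsilon,\rho\le1$.

**Definition 1** ([13, 9]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$$
for all neighbors and all events $O$. It is $\epsilon$-DP if $\delta=0$. It is $\rho$-zCDP if $D_p(\mathcal M(x)\|\mathcal M(x'))\le\rho p$ for all neighbors and all $p>1$. Here $D_p(P\|P')=\frac1{p-1}\ln\int P^pP'^{1-p}$ is the Rényi divergence, which is non-decreasing in $p$.

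These guarantees are preserved by post-processing. They also give *group privacy*: the output laws $P,P'$ on data sets at distance $k$ satisfy, respectively,

$$P(O)\le e^{k\epsilon}\big(P'(O)+\delta/\epsilon\big)\qquad\text{and}\qquad\int P^pP'^{1-p}\le e^{p(p-1)\rho k^2}.\tag{1}$$

By convexity, (1) also holds for mixtures of such pairs with common weights.

Two facts about log-concavity will be used.

- **Prékopa's theorem** [24]. If $F(t,z)$ is log-concave, so is $t\mapsto\int F(t,z)\,dz$.
- **Borell's lemma** [7]. If a log-concave probability measure gives mass $\theta>1/2$ to a symmetric convex set $K$, then for $t\ge1$ it gives mass at most $\left(\frac{1-\theta}{\theta}\right)^{(1+t)/2}$ to the complement of $tK$.

## 4 Settings and Goal

Let $T$ be a public rooted tree with node set $V$. Its depth is the largest number of edges on a root-to-leaf path. The data set records the number of individuals at each leaf.

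Let $a_j\in\{0,1\}^V$ be the indicator of the path from the root to leaf $j$, and let $A$ be the matrix with columns $a_j$. The true count at node $v$ is $x_v=(Ax)_v$. A release is *feasible* if it equals $Au$ for a non-negative integer vector $u$. The error of a mechanism is

$$\operatorname{Err}(\mathcal M)=\sup_x\ \mathbb E\,\|\mathcal M(x)-Ax\|_\infty .$$

The goal of the paper is the following theorem.

**Theorem 1.** There are absolute constants $c,C,n_0>0$ such that the following holds for all $n\ge n_0$ and $1\le h\le n$. Put
$$E_\epsilon=\frac{\ln n\,\ln 2h}{\epsilon},\qquad E_\rho=\frac{\sqrt{\ln n}\,\ln 2h}{\sqrt\rho}.$$

**(a)** Every tree with at most $n$ leaves and depth at most $h$ admits an $\epsilon$-DP mechanism with error at most $CE_\epsilon$, and a $\rho$-zCDP mechanism with error at most $CE_\rho$. Both always produce feasible releases.

**(b)** On some such tree, every $(\epsilon,\epsilon/n^2)$-DP mechanism has error at least $cE_\epsilon$, and every $\rho$-zCDP mechanism has error at least $cE_\rho$. Feasibility is not assumed. If $n=b^h$ for an integer $b$, the complete $b$-ary tree is such a tree.

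### Projection Operators

Given noisy counts $\tilde x\in\mathbb R^V$, the *top-down projection* $\hat x$ sets $\hat x_{\rm root}=\max\{\tilde x_{\rm root},0\}$. Once $\hat x_v$ is fixed, the children $c$ of $v$ receive the solution of

$$\min_u\ \sum_c(u_c-\tilde x_c)^2\qquad\text{s.t.}\quad\sum_cu_c=\hat x_v,\quad u\ge0 .$$

Let $\bar x$ denote the result of the same procedure with all non-negativity constraints removed.

To obtain integers, list the leaves in depth-first order and let $s_j$ be the sum of $\hat x$ over the first $j$ leaves. Draw one uniform $\omega\in[0,1)$ and give leaf $j$ the count $\lfloor s_j+\omega\rfloor-\lfloor s_{j-1}+\omega\rfloor$. The result is feasible. Since each node covers an interval of leaves, its count changes by less than one and keeps its expectation. It therefore suffices to analyze $\hat x$.

## 5 Analysis of Error and Bias in Post-Processing

Write $\xi=\|\tilde x-Ax\|_\infty$. The first lemma shows that projection errors do not accumulate down the tree.

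**Lemma 1.** Both $\|\hat x-Ax\|_\infty$ and $\|\bar x-Ax\|_\infty$ are at most $2\xi$.

*Proof.* The bound holds at the root. Suppose it holds at $v$. The optimality conditions give a number $\theta$ such that $\hat x_c=(\tilde x_c-\theta)_+$ for all children $c$.

If $|\theta|\le\xi$, then $|\hat x_c-x_c|\le2\xi$, because $x_c\ge0$. If $\theta>\xi$, all errors $\hat x_c-x_c$ are non-positive. If $\theta<-\xi$, they are all non-negative. In the last two cases the errors share a sign and sum to $\hat x_v-x_v$, so each is at most $2\xi$ in absolute value.

The same argument applies to $\bar x_c=\tilde x_c-\theta$. ∎

Let $\tau_v$ be the smallest true count among the root and the children of the proper ancestors of $v$. The next bound follows the approach of [26], but it is local: small counts far below $v$ play no role.

**Corollary 1.** If $\mathbb E\tilde x=Ax$, then $|\mathbb E\hat x_v-x_v|\le4\,\mathbb E[\xi\,\mathbf 1\{\xi>\tau_v/2\}]$.

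*Proof.* The map $\tilde x\mapsto\bar x$ is linear and fixes $Ax$, so $\mathbb E\bar x_v=x_v$. If $\xi\le\tau_v/2$, then Lemma 1 makes $\bar x$ non-negative at all nodes in the definition of $\tau_v$. Induction along the path to $v$ then gives $\hat x_v=\bar x_v$. In all cases $|\hat x_v-\bar x_v|\le4\xi$. ∎

The standard mechanisms add independent noise to every node: Laplace of scale $\lambda=(h+1)/\epsilon$, or Gaussian of variance $\sigma^2=(h+1)/(2\rho)$. Neither can be post-processed to the rates of Theorem 1.

**Theorem 2.** On a complete $b$-ary tree with $n=b^h\ge n_0$ leaves, every post-processing of the standard Laplace mechanism has error $\Omega(h\log n/\epsilon)$. For the Gaussian mechanism the error is $\Omega(\sqrt{h\log n/\rho})$.

*Proof.* Form at least $n/3$ disjoint pairs of sibling leaves. In each pair, independently, place $t$ individuals on a random one of the two leaves. The internal counts do not depend on these choices.

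For Laplace noise take $t=\lfloor\frac14\lambda\ln n\rfloor$. The likelihood ratio for one pair is at most $e^{2t/\lambda}\le\sqrt n$, so the best guess of its choice fails with probability at least $1/(2\sqrt n)$. For Gaussian noise take $t=\lfloor\sigma\sqrt{\ln n}\rfloor$. The best guess fails with probability $\Pr[N(0,1)>t/(\sigma\sqrt2)]\ge1/(2\sqrt n)$.

By independence, all choices are recovered with probability at most $(1-1/(2\sqrt n))^{n/3}\le1/2$. A release with maximum error below $t/2$ recovers all of them. Hence the expected error is at least $t/4$. ∎

## 6 Analysis of an Optimal Noise Distribution

### 6.1 Measurement Plans

The construction applies to any 0/1 query matrix $A$ with $n$ columns. It starts from measurements that are accurate in small groups.

**Definition 2.** A *$(\Delta,q,r)$-plan* for $A$, where $1\le q\le\Delta$, is a factorization $A=QR$ with $R\in\{0,1\}^{d\times n}$ and a partition of $[d]$ into *blocks*, such that:

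1. Each column $R_j$ has at most $\Delta$ ones, and they lie in at most $q$ blocks.
2. Each row of $Q$ is supported in a single block.
3. For a block $\pi$, let $N_\pi(z)$ be the maximum of $|(Qz)_v|$ over the rows $v$ supported in $\pi$. If $z\sim\mathrm{Lap}(1)^d$, then $\Pr[N_\pi(z)\le r]\ge1/2$.

Each $N_\pi$ is a seminorm, and $N_\pi(R_j)\le1$ because $QR_j$ is a 0/1 vector.

**Lemma 2.** A tree with at most $n$ leaves and depth at most $h$ has a plan with at most $n$ blocks and
$$\Delta=5\log_2n+4,\qquad q=1+\min\{h,\log_2n\},\qquad r=3\ln(h+1)+6 .$$

*Proof.* Join each internal node to a child with the most leaves below it. This splits the tree into at most $n$ *heavy paths*. Leaving a heavy path at least halves the number of leaves below, so a root-to-leaf path meets at most $q$ of them. Each heavy path yields one block.

Fix a heavy path $v_1,\dots,v_k$, listed downward, so $k\le h+1$. Let $U$ be the set of leaves below $v_1$. Let $U_i$ be the set of leaves below $v_i$ but not below $v_{i+1}$, with $U_k=\{v_k\}$. As in an alphabetic code [21], cut $[0,1)$ into consecutive intervals of lengths
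$$p_i=\frac12\left(\frac{|U_i|}{|U|}+\frac1k\right).$$
The $i$-th interval contains a dyadic interval $J_i$ of length $2^{-d_i}>p_i/4$. For every dyadic interval $J\subseteq[0,1)$ that contains some $J_i$, measure the number of individuals in $\bigcup_{i:J_i\subseteq J}U_i$.

A leaf of $U_i$ enters $d_i+1\le\log_2(|U|/|U_i|)+4$ measurements of this block. The next heavy path toward that leaf has at most $|U_i|$ leaves below its top. The logarithms therefore telescope, and the leaf enters at most $\log_2n+4q\le\Delta$ measurements in total.

The count at $v_i$ is the number of individuals in $U_i\cup\dots\cup U_k$. It equals the measurement at $J_i$ plus the measurements at the right siblings of $J_i$ and of its dyadic ancestors, where present. This sum has at most $d_i+1\le\log_2k+4$ terms. A $\mathrm{Lap}(1)$ variable $Z$ has $\mathbb Ee^{Z/2}=4/3$, so
$$\Pr[N_\pi>r]\le2k\,(4/3)^{\log_2k+4}e^{-r/2}\le7k^{3/2}e^{-r/2}\le1/2 .\qquad∎$$

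### 6.2 Noise with Doubly Exponential Tails

Fix a plan and a number $L\ge\max\{2,\Delta\}$ such that $n$ and the number of blocks are both at most $e^L$. Put $w=L/q\ge1$ and define

$$\phi(t)=w\big(\cosh((t-r)_+)-1\big),\qquad\Phi(z)=\|z\|_1+\sum_\pi\phi(N_\pi(z)).$$

The function $\Phi$ is even and convex. Let $f$ be the probability density proportional to $e^{-\Phi}$. The *score* $S_j(z)=\langle R_j,\nabla\Phi(z)\rangle$ is defined almost everywhere, and measures the privacy loss of an individual in cell $j$. The next lemma shows that $f$ confines the noise while keeping the scores small.

**Lemma 3.** Under $f$,
$$\Pr\big[\|Qz\|_\infty>r+\ln8q\big]\le2e^{-2L},\qquad\text{and}\qquad\mathbb Ee^{\theta S_j}\le e^{14L\theta^2}\quad\text{for }|\theta|\le\tfrac18 .$$

*Proof.* The blocks are independent under $f$. Write $\zeta=\phi(N_\pi(z))$. By condition 3, the density of block $\pi$ relative to the Laplace law is at most $2e^{-\zeta}$. If $N_\pi>r+\ln8q$, then $\zeta\ge w(4q-1)\ge3L$. A union bound over the blocks proves the first claim.

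Let $R_j$ have $\Delta_\pi\ge1$ ones in block $\pi$. The block contributes $X+Y$ to $S_j$, where $X$ is the sum of the signs of those $\Delta_\pi$ coordinates and
$$|Y|\le\phi'(N_\pi)=\sqrt{\zeta^2+2w\zeta}.$$
Both $X$ and $Y$ are odd functions of $z$. Comparison with the Laplace law gives
$$\mathbb Ee^{uX}=1+\mathbb E[\cosh(uX)-1]\le1+2\big(e^{u^2\Delta_\pi/2}-1\big)\le e^{u^2\Delta_\pi}.$$

For $|u|\le1/4$,
$$|uY|\le\zeta/4+|u|\sqrt{2w\zeta}\le\zeta/2+2u^2w .$$
Using $\cosh y-1\le\frac12y^2e^{|y|}$ and the density bound,
$$\mathbb Ee^{uY}\le1+u^2e^{2u^2w}\sup_{\zeta\ge0}\,(\zeta^2+2w\zeta)e^{-\zeta/2}\le1+4u^2w\,e^{2u^2w}\le e^{6u^2w}.$$

Cauchy–Schwarz with $u=2\theta$ yields $\mathbb Ee^{\theta(X+Y)}\le e^{\theta^2(2\Delta_\pi+12w)}$. Multiply over the at most $q$ blocks that $R_j$ meets, and use $2\Delta+12qw\le14L$. ∎

### 6.3 Exact Privacy

The scores of $f$ are unbounded, so $f$ itself does not give pure privacy. It is replaced by its envelope

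$$G(z)=\sup_{u\in\mathbb R^n}f(z-Ru)\,e^{-64L\|u\|_1},\qquad g=\frac{G}{\int G}.$$

The function $G$ is even, log-concave, and at least $f$. By the triangle inequality,

$$|\ln G(z+tR_j)-\ln G(z)|\le64L|t|.\tag{2}$$

The main point is that the envelope adds almost no mass.

**Lemma 4.** Let $\beta=e^{-2L}/4$. Then $g\ge(1-\beta)f$. Moreover, the scores $S_j'=-\langle R_j,\nabla\ln g\rangle$ satisfy $\mathbb E_ge^{\theta S_j'}\le e^{4096L\theta^2}$ for all real $\theta$.

*Proof.* Put $s=32L$ and $S=\max_j|S_j|$. Lemma 3 gives $\Pr_f[S>t]\le2ne^{L/4-t/8}$. Hence
$$\kappa:=\mathbb E_f(S-s)_+\le16e^{-2L}\le\beta s .$$
By convexity of $\Phi$, for almost every $z$ and all $u$,
$$f(z-Ru)\le f(z)\,e^{\|u\|_1S(z)}.\tag{3}$$

For $t\ge0$, define
$$G_t(z)=\sup_{\|u\|_1\le t}f(z-Ru)\,e^{-s\|u\|_1},\qquad I(t)=\int G_t .$$
The integral is finite, since $f$ is at most a multiple of $e^{-\|z\|_1}$. The function $G_t(z)$ is a partial supremum of a log-concave function of $(t,z,u)$, so it is log-concave in $(t,z)$. By Prékopa's theorem, $\ln I$ is concave. Since $I(0)=1$, the ratio $\ln I(t)/t$ is non-increasing. Together with (3), this gives
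$$\frac{\ln I(t)}t\le\lim_{t'\downarrow0}\frac1{t'}\ln\mathbb E_fe^{t'(S-s)_+}=\kappa .$$

Since $G_t$ is non-decreasing in $t$, every $u$ satisfies
$$f(z-Ru)e^{-2s\|u\|_1}\le e^{-s\|u\|_1}G_{\|u\|_1}(z)\le\int_0^\infty se^{-st}G_t(z)\,dt .$$
Take the supremum over $u$ and integrate over $z$. This gives $\int G\le s/(s-\kappa)\le1/(1-\beta)$, which is the first claim. In particular, $g(O)\le f(O)+\beta$ for every event $O$.

By (2), $|S'_j|\le64L$. This proves the second claim for $|\theta|\ge1/64$.

For smaller $\theta$, let $\Omega=\{S\le2s\}$. On $\Omega$, (3) gives $G=f$, and thus $g\le f$. The non-negative function $\ln G-\ln f$ vanishes on $\Omega$, so its gradient vanishes almost everywhere on $\Omega$. Hence $S_j'=S_j$ there. By Markov's inequality, $g(\Omega^c)\le\kappa/s+\beta\le e^{-2L}$. Since $S'_j$ is odd,
$$\begin{aligned}\mathbb E_ge^{\theta S_j'}&=1+\mathbb E_g[\cosh(\theta S'_j)-1]\\&\le e^{14L\theta^2}+e^{-2L}\big(\cosh(64\theta L)-1\big)\\&\le e^{14L\theta^2}+e^{-L}(64\theta)^2\ \le\ e^{4096L\theta^2}.\end{aligned}$$
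The third line uses $\cosh(aL)-1\le a^2(\cosh L-1)$ for $|a|\le1$. ∎

**Theorem 3.** Draw $z\sim g$ and release $\tilde x=Q(Rx+\lambda z)$. This mechanism is $\epsilon$-DP for $\lambda=64L/\epsilon$, and $\rho$-zCDP for $\lambda=128\sqrt{L/\rho}$. It is unbiased. With $\alpha=\lambda(r+\ln8q)$, its maximum error $\xi$ satisfies
$$\Pr[\xi>t\alpha]\le e^{-Lt/2}\quad\text{for all }t\ge1,\qquad\text{and hence}\qquad\mathbb E\xi\le2\alpha .$$

*Proof.* Passing to a neighbor shifts $Rx/\lambda+z$ by $\pm R_j/\lambda$. Pure privacy thus follows from (2).

For zCDP, log-concavity of $g$ and Lemma 4 give
$$\int g(z\pm R_j/\lambda)^p\,g(z)^{1-p}\,dz\le\mathbb E_ge^{\mp pS_j'/\lambda}\le e^{\rho p^2/4}.$$
So $D_p\le\rho p/2$ for $p\ge2$, and $D_p\le D_2\le\rho$ for $1<p<2$.

By Lemmas 3 and 4, the symmetric convex set $\{\|Qz\|_\infty\le r+\ln8q\}$ has $g$-mass $\theta\ge1-3e^{-2L}$. As $L\ge2$, this gives $(1-\theta)/\theta\le e^{-L}$, and Borell's lemma yields the tail bound. The release is unbiased because $g$ is even. ∎

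*Proof of Theorem 1(a).* Apply Theorem 3 to the plan of Lemma 2, with $L=5\log_2n+4$. Then $r+\ln8q=O(\log2h)$. Project top-down and round. By Lemma 1, the error is at most $4\alpha+1$. ∎

The same release is almost unbiased wherever the local counts exceed the error scale.

**Corollary 2.** For this $\epsilon$-DP release, every node with $\tau_v\ge2\alpha$ has bias at most $4\tau_v\exp(-c\,\epsilon\tau_v/\ln2h)$ in absolute value, where $c>0$ is an absolute constant.

*Proof.* Integrating the tail bound gives $\mathbb E[\xi\mathbf 1\{\xi>t\alpha\}]\le2t\alpha e^{-Lt/2}$ for $t\ge1$. Apply Corollary 1 with $t=\tau_v/(2\alpha)$, and note that $L/\alpha=\Omega(\epsilon/\ln2h)$. ∎

A census also crosses its geography with demographic tables, so its workload is not a tree. Theorem 3 covers this case too.

**Corollary 3.** Consider any counting queries over $n$ cells such that each cell belongs to at most $\Delta$ queries. They can be answered with error
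$$O\!\left(\frac{(\Delta+\log n)\log2\Delta}{\epsilon}\right)\ \text{ under $\epsilon$-DP},\qquad O\!\left(\sqrt{\frac{\Delta+\log n}{\rho}}\,\log2\Delta\right)\ \text{ under $\rho$-zCDP}.$$
The answers can be required to come from a non-negative real histogram.

*Proof.* At most $n\Delta$ queries are non-empty. Take $R=A$, let $Q$ be the identity, and use singleton blocks with $q=\Delta$, $r=1$, and $L=1+\Delta+\ln n$. An $\ell_\infty$-projection onto $\{Au:u\ge0\}$ at most doubles the error. ∎

By Theorem 1(b), both bounds are optimal in the worst case for $2\le\Delta=O(\log n)$.

**Sampling.** The theorems assume exact sampling from $g$. Since $-\ln G$ is the value of an explicit convex program, general log-concave samplers [23] apply; finite precision is not analyzed here. One can also sample from $f$ instead. The two laws are within total variation distance $\beta$, so this gives $(\epsilon,e^{-2L})$-DP. When $h=O(\log n)$, the plan of Corollary 3 then gives a simple algorithm with error $O(E_\epsilon)$: add i.i.d. scalar noise to the nodes and project top-down.

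## 7 Analysis of Optimality

### 7.1 From Decoding to Error

The lower bound rests on a guessing game. An opponent fixes a bounded integer vector $y$. The path to a uniformly random leaf is added to it, and a decoder must guess the leaf.

**Definition 3.** A *decoder* assigns to each $y\in\mathbb Z^V$ a distribution $\mathcal D(\cdot\mid y)$ on the leaves. A tree has *gain $\Gamma$ at radius $m$* if some decoder satisfies
$$\sum_j\mathcal D(j\mid y+a_j)\ge\Gamma\qquad\text{for all }y\in\{-m,\dots,m\}^V .$$

Blind guessing has gain 1. Every tree with $n$ leaves has gain $n$ at radius 0, which corresponds to the usual packing argument.

**Lemma 5.** Let $n$ be sufficiently large, and let a tree with $n$ leaves have gain $n^{1/64}$ at radius $m$. Then every $(\epsilon,\epsilon/n^2)$-DP mechanism has error $\Omega((m+1)\ln n/\epsilon)$, and every $\rho$-zCDP mechanism has error $\Omega((m+1)\sqrt{\ln n/\rho})$.

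*Proof.* Put $\Lambda=n^{1/128}$. Let $k=\lfloor\ln n/(256\epsilon)\rfloor$ in the first case and $k=\lfloor\sqrt{\ln n/\rho}/385\rfloor$ in the second. For large $n$, $k\ge1$. Suppose for a contradiction that $\operatorname{Err}(\mathcal M)\le(m+\frac12)k/2$.

Let $u\in\mathbb N^n$ have independent coordinates with $\Pr[u_j=i]=2^{-i-1}$. Write $[\cdot]$ for coordinatewise rounding to the nearest integer, and $e_j$ for the $j$-th unit vector. Let $P$ and $P_j$ be the laws of
$$Au-[\mathcal M(ku)/k]\qquad\text{and}\qquad Au-[\mathcal M(ku+ke_j)/k].$$
By Markov's inequality, $P$ gives mass at least $1/2$ to the cube $\{-m,\dots,m\}^V$. Each value $u+e_j$ is half as likely as $u$, and $A(u+e_j)=Au+a_j$. Therefore
$$P(y+a_j)\ge\tfrac12P_j(y)\qquad\text{for all }y.\tag{4}$$

The pair $(P,P_j)$ satisfies (1). Let $O_j=\{y:P_j(y)<P(y)/\Lambda\}$.

- In the first case, $e^{k\epsilon}\le\sqrt\Lambda$, so $P(O_j)\le P(O_j)/\sqrt\Lambda+\sqrt\Lambda/n^2$.
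- In the second case, Markov's inequality with $p=385$ gives $P(O_j)\le\Lambda^{-384}\,n=n^{-2}$.

In both cases $P(O_j)\le1/(4n)$ for large $n$. So the set $Y$ of points in the cube that avoid every $O_j$ has $P(Y)\ge1/4$. By (4),
$$1=\sum_j\sum_{y\in\mathbb Z^V}P(y+a_j)\,\mathcal D(j\mid y+a_j)\ \ge\ \sum_{y\in Y}\frac{P(y)}{2\Lambda}\sum_j\mathcal D(j\mid y+a_j)\ \ge\ \frac\Lambda8 .$$
This is false for large $n$. ∎

### 7.2 Complete Trees

The next lemma is the core of the lower bound. It shows that the gain stays polynomial up to a radius logarithmic in the depth.

**Lemma 6.** Let $B\ge3^{64}$ and $1\le m\le(\ln H)/100$. The complete $B$-ary tree of depth $H$ has gain $B^{H/64}$ at radius $m$.

*Proof.* Fix $y\in\{-m,\dots,m\}^V$. Consider a node $v$ at level $i$ and a level $\ell>i$. Let $\mu_\ell(v)$ be the maximum of $y$ over the level-$\ell$ descendants of $v$, and let $\nu_\ell(v)$ be the number of them that attain it. Put
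$$\psi_\ell(v)=\frac{\log_B\nu_\ell(v)}{\ell-i}\in[0,1],\qquad F_\ell(v)=2\mu_\ell(v)+\psi_\ell(v)\in[-2m,2m+1].$$

*Step 1: the change along one edge.* Let $d=\ell-i\ge2$, and let $c$ range over the children of $v$. The claim is that
$$F_\ell(c)-F_\ell(v)\le\frac1d\quad\text{for every }c,\tag{5}$$
$$\frac1B\sum_c\big(F_\ell(c)-F_\ell(v)\big)\le-\frac1{8d}\quad\text{if }\psi_\ell(v)\le\frac12.\tag{6}$$

If $\mu_\ell(c)<\mu_\ell(v)$, the difference is at most $-1$. Otherwise $\nu_\ell(c)\le\nu_\ell(v)$, which means $(d-1)\psi_\ell(c)\le d\,\psi_\ell(v)$. The difference is then at most $\psi_\ell(c)/d$. This proves (5).

For (6), consider the children with $\mu_\ell(c)=\mu_\ell(v)$. Their values $\nu_\ell(c)$ sum to $\nu_\ell(v)$, so all but at most $B^{3/4}$ of them have $\nu_\ell(c)\le B^{-3/4}\nu_\ell(v)$. For such a child,
$$\psi_\ell(c)-\psi_\ell(v)\le\frac{\psi_\ell(v)-3/4}{d-1}\le-\frac1{4d}.$$
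Using (5) for the exceptions, the average is at most $-\frac1{4d}+B^{-1/4}\frac5{4d}\le-\frac1{8d}$.

*Step 2: a random descent.* Start at the root and repeat the following rule until a leaf $J$ is reached.

- If the current node $v$ has $\psi_\ell(v)>1/2$ for some $\ell$, take the least such $\ell$. *Jump* to a uniformly random one of the $\nu_\ell(v)$ maximizers.
- Otherwise, *step* to a uniformly random child.

Let $v_0,\dots,v_H$ be the path to $J$, and let $W$ be the number of its edges covered by jumps. For $0\le i<H$, put
$$X_i=\sum_{\ell=i+2}^H\big(F_\ell(v_{i+1})-F_\ell(v_i)\big),\qquad\sigma_i=\sum_{d=2}^{H-i}\frac1d .$$
Then $\sigma_i\le\ln H$, and
$$\sum_i\sigma_i=\sum_{d=2}^H\frac{H-d+1}{d}\ge H(\ln H-2).$$

Telescoping separately for each $\ell$ gives $\sum_iX_i\ge-(4m+1)H$. By (5), $X_i\le\sigma_i$ always. By (6), the conditional mean of $X_i$, given that the descent takes a step at level $i$, is at most $-\sigma_i/8$. Hence
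$$-(4m+1)H\le\sum_i\mathbb EX_i\le\tfrac98(\ln H)\,\mathbb EW-\tfrac18H(\ln H-2).$$
Since $32m+10\le42m\le0.42\ln H$, it follows that $\mathbb EW\ge0.58H/9\ge H/16$.

*Step 3: the decoder.* A *schedule* divides the $H$ edge levels into consecutive steps and jumps. There are at most $3^H$ schedules. The decoder picks one uniformly and follows it from the root. At a step, it moves to a uniform child. At a jump to level $\ell$, it moves to a level-$\ell$ descendant with the largest observed value. This rule uses only the observed vector.

Suppose that the decoder observes $y+a_J$ and picks the schedule of the descent. Each jump of the descent ended at a maximizer of $y$. Adding $a_J$ raises that node by one and changes no other node on its level. The node becomes the unique maximizer, so the decoder reproduces the jump. Thus
$$\mathcal D(J\mid y+a_J)\ge3^{-H}B^{-(H-W)}.$$

Let $p(j)=\Pr[J=j]$. The final leaf determines the whole descent, and a jump over $d$ levels has more than $B^{d/2}$ equally likely targets. Hence $p(J)\le B^{-(H-W)}B^{-W/2}$. By Jensen's inequality,
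$$\sum_j\mathcal D(j\mid y+a_j)\ge\mathbb E\,\frac{\mathcal D(J\mid y+a_J)}{p(J)}\ge3^{-H}B^{\mathbb EW/2}\ge3^{-H}B^{H/32}\ge B^{H/64}.\qquad∎$$

### 7.3 Deep Trees

A complete tree has depth at most $\log_2n$, so larger depths need another example. A *comb* of size $k$ is a path $u_1,\dots,u_k$, called the spine and rooted at $u_1$, with a leaf $j$ attached to each $u_j$. A *$t$-fold comb* is a comb in which each leaf is the root of a $(t-1)$-fold comb; a 0-fold comb is a single node. It has $k^t$ leaves and depth $tk$.

**Lemma 7.** If $k=256^H$ and $m\le H/8$, the $t$-fold comb has gain $k^{t/8}$ at radius $m$.

*Proof.* First let $t=1$. Only the spine entries are used, and on them $a_j$ is the indicator of $\{1,\dots,j\}$. Split $[k]$ recursively into 256 equal consecutive parts, over $H$ rounds.

In each round, the decoder selects a part of its current interval. With probability $1/2$, it selects uniformly. Otherwise it finds the rightmost part where the observed maximum over the interval is attained, and selects uniformly among that part and the at most 15 parts that follow it.

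Fix $y$ and $j$. In a given round, let $I$ be the interval containing $j$, and let $I'$ be its part containing $j$. Call the round *good* if $\max_Iy$ is attained in one of the 15 parts immediately before $I'$.

In a good round, adding $a_j$ raises that earlier part by one and leaves all parts after $I'$ unchanged. The rightmost observed maximum therefore lies between that part and $I'$, inclusive. So a decoder at $I$ selects $I'$ with probability at least $1/32$. In any other round the probability is at least $1/512$. With $N$ good rounds,
$$\mathcal D(j\mid y+a_j)\ge512^{-H}16^N .$$

The inequality $\max_{I'}y<\max_Iy$ holds in at most $2m$ rounds. In any other round that is not good, $I'$ attains the maximum and none of its 15 predecessors does. At most 16 of the 256 parts have this property. For uniform $j$, therefore,
$$\mathbb EN\ge H-2m-H/16\ge H/2 .$$
By Jensen's inequality, the gain is at least $256^H\,512^{-H}\,16^{H/2}=2^H=k^{1/8}$.

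For general $t$, decode the top comb and continue in the comb rooted at the guessed leaf. The spines are disjoint, so the success probability is a product over the layers. Summing from the bottom layer upward multiplies the gains. ∎

*Proof of Theorem 1(b).* First take the complete $b$-ary tree with $n=b^h$ leaves. Let $t\le102$ be the least integer with $B=b^t\ge3^{64}$, and put $H=\lfloor h/t\rfloor$.

If $H<e^{100}$, then $h$ is bounded by a constant, and Lemma 5 with $m=0$ suffices. Otherwise, keep only the outputs at levels $0,t,\dots,Ht$, and place individuals on only one fixed leaf below each node of level $Ht$. This yields a mechanism for the complete $B$-ary tree of depth $H$, with the same privacy and no larger error. That tree has between $\sqrt n$ and $n$ leaves. Lemmas 5 and 6 with $m=\lfloor(\ln H)/100\rfloor$ give the claim.

For general $n$ and $h$, there are three cases. Each uses a tree with $n'\in[\sqrt n,n]$ leaves, so that $\ln n'=\Theta(\ln n)$ and $\epsilon/n^2\le\epsilon/n'^2$.

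- If $h\le\log_2n$, use the complete tree of depth $h$ with $b=\lfloor n^{1/h}\rfloor$.
- If $\log_2n<h\le(\log_2n)^2$, use the complete binary tree of depth $\lfloor\log_2n\rfloor$. The logarithm of its depth is $\Omega(\ln2h)$.
- If $h>(\log_2n)^2$, let $k=256^H$ be the largest power of 256 that is at most $\sqrt h$. Use the $t$-fold comb with $t=\lfloor\log_kn\rfloor$. Its depth is at most $\sqrt h\log_2n\le h$. Apply Lemmas 5 and 7 with $m=\lfloor H/8\rfloor$, for which $m+1=\Omega(\ln2h)$. ∎

## 8 Conclusion

This paper determined the optimal maximum error of hierarchical data release as a function of the number of leaves and the depth, under pure and concentrated differential privacy. Depth costs a factor $\Theta(\log2h)$, in place of the factors $h$ and $\sqrt h$ paid by the standard mechanisms. Consistency, non-negativity, and integrality cost only a constant factor in this measure, and the ordinary top-down projection, followed by rounding, is enough to enforce them. The improvement has to come from the noise distribution.

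Three questions remain open: an explicit formula for each individual irregular tree, the exact rate for larger $\delta$, and constants small enough for deployment.
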